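\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}
\title{Asymptotic Normality of the Minimal Defiers LATE Estimator: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorem of Liao (2020) for the local average treatment effect (LATE) under the minimal defiers assumption. The estimator averages outcomes over sets that are selected from the same sample by a kernel density estimator. One second moment calculation, in which two observations are deleted, shows that estimating these sets has no first order effect. The ordinary central limit theorem then gives the result. The proof uses no empirical process theory and no smoothness of the kernel. It also avoids an incorrect bound in the original argument, and corrects the variance formula in one degenerate case.

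\medskip
\noindent\textit{JEL---} C13, C14, C26
\end{abstract}

\section{Introduction}
The instrument assumptions of \citet{IA1994} imply that two differences of observed densities are non-negative, and data can contradict this implication \citep{kitagawa2015}. \citet{liao2020} constructs a relaxed assumption that allows a minimal mass of defiers and cannot be rejected. Under it, LATE is identified by integrating over the sets where the density differences are non-negative. Inference rests on Theorem 2 of that paper, which states that a plug-in estimator is $\sqrt n$-consistent and asymptotically normal.\footnote{Numbering refers to the version listed in the references. Its only other theorem restates the testable implication in terms of densities. That is the fact that a signed measure is non-negative exactly when its density is non-negative almost everywhere, as one sees by integrating over the set where the density is negative.}

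The difficulty is that each observation is used twice, first to select the sets and then in the averages over them. The original proof starts from an almost sure uniform rate for the kernel estimator. It obtains this rate from an exponential inequality for VC classes, Montgomery-Smith's maximal inequality and dyadic blocking (Lemmas F.3--F.5, D.2 and D.3 there). It continues with a triangular array central limit theorem, four remainder bounds and four linear expansions (Lemmas D.4--D.6).

I simplify the argument in three ways. First, I control the kernel estimator only at single points, where it is a sum of conditionally independent terms. The textbook inequalities of Bernstein and Berry--Esseen are then enough.

Second, I treat the trimming bias, the sampling error in the sets and the reuse of the sample as a single remainder. Its second moment involves two observations at a time, and deleting these two from the kernel estimator rarely changes how they are classified. The calculation keeps the cancellation between the two instrument groups, which the original proof loses (Remark \ref{rem:gap}).

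Third, once the sets are fixed, the estimator is a smooth function of one i.i.d.\ average. The matrices in the variance formula are Jacobians, so no expansion has to be derived.

\paragraph{Related Literature}
\citet{dahl2023} identify and estimate effects for compliers and defiers under a local monotonicity condition. \citet{noack2021} estimates integrals of the positive part of a density difference, using a twice differentiable kernel. \citet{mason2009} study the error of plug-in level sets by Poissonization. I know of no proof of Liao's theorem other than the original one.

The deletion method is not new. Bounding a second moment by removing two observations goes back to \citet{rogers1978}. \citet{devroye1979} apply it to kernel classification rules by bounding the probability of a nearly tied vote. The closest recent work is \citet{chen2022}, who use deletion to dispense with sample splitting in semiparametric estimation. Their Lemma 2 assumes $o(n^{-1/2})$ stability and mean square continuity of the moment function. Instead of verifying such conditions for an indicator, I use the fact that both deleted observations must fall in a thin band. Assumption \ref{as:margin} below is a margin condition of the kind used by \citet{audibert2007}, who also observe that such conditions restrict how a smooth function can meet a level. Lemma \ref{lem:zeros} is in that spirit. No result of these papers is used in the proof.

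Section 2 defines the estimator and states the theorem. Appendix A contains the complete proof.

\subsubsection*{Notations}
The data $(Y_i,D_i,Z_i)$, $i=1,\dots,n$, are i.i.d.\ from a fixed distribution $F$. The outcome $Y_i$ is real, and the treatment $D_i$ and the instrument $Z_i$ are binary. I write $\rho_z=\Pr(Z_i=z)$, and $\hat\rho_z$ for the sample frequency. A ratio with a zero denominator is set to zero. The letter $C$ denotes a positive constant that does not depend on $n$ or $y$ and may change from line to line.

\section{Estimation and Inference}
Let $p(y,d)$ and $q(y,d)$ be the Lebesgue densities of $\Pr(Y_i\in\cdot\,,D_i=d\mid Z_i=1)$ and $\Pr(Y_i\in\cdot\,,D_i=d\mid Z_i=0)$. Define
\[
f_1=p(\cdot,1)-q(\cdot,1),\qquad f_0=q(\cdot,0)-p(\cdot,0),\qquad \Y_d=\{y:f_d(y)\ge0\}.
\]
The estimand of \citet{liao2020} is $LATE^{ID}(F)=\lambda(\pi)$, where
\begin{equation}\label{eq:estimand}
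\lambda(x)=\frac{x_1}{x_3}-\frac{x_2}{x_4},\qquad
\pi=\left(\int_{\Y_1}yf_1\,dy,\ \int_{\Y_0}yf_0\,dy,\ \int_{\Y_1}f_1\,dy,\ \int_{\Y_0}f_0\,dy\right)'.
\end{equation}

\begin{assumption}\label{as:regular}
(i) $\rho_0,\rho_1,\pi_3,\pi_4>0$; (ii) the densities $p(\cdot,d)$ and $q(\cdot,d)$ exist and have bounded second derivatives on $\mathbb R$; (iii) $E[Y_i^2]<\infty$.
\end{assumption}

\begin{assumption}\label{as:margin}
There is an interval $I=[M_l,M_u]$, $M_l<M_u$, such that for $d=0,1$ the tail set $\Y_d\setminus I$ is known, and
\[
\int_I|f_d(y)|\,\ind(|f_d(y)|\le t)\,dy=O(t^2)\qquad\text{as }t\downarrow0.
\]
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel $K$ is bounded, measurable and compactly supported, with $\int K(u)\,du=1$ and $\int uK(u)\,du=0$.
\end{assumption}

These conditions follow from Assumptions 3.2--3.7 of \citet{liao2020}. Those assumptions ask in addition for a continuous kernel, a moment of order above two, unbounded support, and a constant sign of $f_d$ in each tail.

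To write the estimator compactly, let
\[
W_{id}=\ind(D_i=d)\left[\frac{\ind(Z_i=d)}{\rho_d}-\frac{\ind(Z_i=1-d)}{\rho_{1-d}}\right],
\]
so that for every bounded measurable $g$,
\begin{equation}\label{eq:weight}
E[W_{id}\,g(Y_i)]=\int g(y)f_d(y)\,dy.
\end{equation}
Let $\hat W_{id}$ be the same weight with $\hat\rho_z$ in place of $\rho_z$. Given a bandwidth $h_n$ and a trimming level $b_n$, put\footnote{Liao assigns the two endpoints of $I$ to the tails. Almost surely this does not change the estimator.}
\[
\hat f_d(y)=\frac1{nh_n}\sum_{i=1}^n\hat W_{id}K\Big(\frac{Y_i-y}{h_n}\Big),\qquad
\hat\Y_d=\{y\in I:\hat f_d(y)\ge b_n\}\cup(\Y_d\setminus I).
\]
Liao's estimator is $\widehat{LATE}=\lambda(\hat\pi)$, where the four entries of $\hat\pi$ are
\begin{equation}\label{eq:pihat}
\frac1n\sum_{i=1}^n\hat W_{id}\,Y_i^k\,\ind(Y_i\in\hat\Y_d),\qquad (d,k)=(1,1),\,(0,1),\,(1,0),\,(0,0).
\end{equation}

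\subsubsection*{Limit Distribution of $\widehat{LATE}$}
Let $\Y_d^+=\Y_d\setminus\{y\in I:f_d(y)=0\}$ and $J_i^{dz}=\ind(D_i=d,Z_i=z,Y_i\in\Y_d^+)$. Define
\[
V_i=\big(\ind(Z_i=0),\ \ind(Z_i=1),\ Y_iJ_i^{11},\ Y_iJ_i^{10},\ Y_iJ_i^{00},\ Y_iJ_i^{01},\ J_i^{11},\ J_i^{10},\ J_i^{00},\ J_i^{01}\big)',
\]
with mean $v$ and variance matrix $\Sigma$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:regular}--\ref{as:kernel} hold. Let $h_n\asymp n^{-1/5}$, and let $b_n>0$ satisfy $n^{-2/5}\log n=o(b_n)$ and $b_n=o(n^{-1/4})$. Then
\[
\sqrt n\,\big(\widehat{LATE}-LATE^{ID}(F)\big)\to_d N(0,\Pi'\Gamma\Sigma\Gamma'\Pi),
\]
where $\Pi=(1/\pi_3,\,-1/\pi_4,\,-\pi_1/\pi_3^2,\,\pi_2/\pi_4^2)'$ and
\[
\Gamma=\frac1{\rho_0\rho_1}\begin{pmatrix}
v_3&-v_4&\rho_0&-\rho_1&0&0&0&0&0&0\\
-v_6&v_5&0&0&\rho_1&-\rho_0&0&0&0&0\\
v_7&-v_8&0&0&0&0&\rho_0&-\rho_1&0&0\\
-v_{10}&v_9&0&0&0&0&0&0&\rho_1&-\rho_0
\end{pmatrix}.
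\]
If neither $f_0$ nor $f_1$ vanishes identically on $I$, then $\Gamma$ and $\Sigma$ are unchanged when $\Y_d^+$ is replaced by $\Y_d$.
\end{thm}

With $b_n\asymp n^{-1/4}/\log n$ and $\Y_d$ in place of $\Y_d^+$, this is Theorem 2 of \citet{liao2020}, with the same three matrices. The discussion of Assumption 3.7 there makes clear that zero sets of positive measure are meant to be excluded, so the last sentence of Theorem \ref{thm:main} covers every intended case. The displayed assumption does, however, allow $f_d\equiv0$ on $I$. Theorem \ref{thm:main} covers that case too, and the next example shows that the variance must then be computed with $\Y_d^+$.

\begin{example}[A vanishing density difference]
Take $\rho_1=1/2$ and $I=[-1,1]$. Let $\varphi$ be the standard normal density, and let $\chi$ be a smooth, even, compactly supported density that vanishes on $I$. Set
\[
p(\cdot,1)=q(\cdot,0)=(\varphi+\chi)/3,\qquad q(\cdot,1)=p(\cdot,0)=\varphi/3.
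\]
Then $f_d=\chi/3$, $\Y_d=\mathbb R$ and $\Y_d^+=\mathbb R\setminus I$, and all of Liao's displayed assumptions on $F$ hold. By symmetry $\Pi=(3,-3,0,0)'$ and $v_3=\dots=v_6=0$, so $\Pi'\Gamma V_i=6Y_i(J_i^{11}-J_i^{10}-J_i^{00}+J_i^{01})$. The limit variance is therefore $36E[Y_i^2\ind(Y_i\notin I)]$. Using $\Y_d$ would give the strictly larger value $36E[Y_i^2]$.
\end{example}

\begin{remark}\label{rem:gap}
The proof of Lemma D.5 in \citet{liao2020} moves absolute values inside a sum. For its term $B$, it then uses the bound $E[|W_{id}|\,\ind(Y_i\in I,|f_d(Y_i)|<t)]=O(t^2)$. This expectation is an integral of $p+q$, whereas Assumption \ref{as:margin} controls the integral of $|p-q|$. By Lemma \ref{lem:zeros} below, its exact order is $t$ whenever $f_d$ changes sign in $I$. Lemma \ref{lem:oracle} avoids the problem by keeping the signs of the weights until (\ref{eq:weight}) can be applied.
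\end{remark}

\begin{thebibliography}{99}
\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
Audibert, J.-Y. and A.~B. Tsybakov (2007). Fast learning rates for plug-in classifiers. \textit{Annals of Statistics} 35(2), 608--633.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., G. Lugosi, and P. Massart (2013). \textit{Concentration Inequalities}. Oxford University Press.

\bibitem[Chen et~al.(2022)]{chen2022}
Chen, Q., V. Syrgkanis, and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

\bibitem[Dahl et~al.(2023)]{dahl2023}
Dahl, C.~M., M. Huber, and G. Mellace (2023). It is never too LATE: a new look at local average treatment effects with or without defiers. \textit{Econometrics Journal} 26, 378--404.

\bibitem[Devroye and Wagner(1979)]{devroye1979}
Devroye, L. and T.~J. Wagner (1979). Distribution-free performance bounds for potential function rules. \textit{IEEE Transactions on Information Theory} 25(5), 601--604.

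\bibitem[Feller(1971)]{feller1971}
Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Volume II (2nd ed.). Wiley.

\bibitem[Imbens and Angrist(1994)]{IA1994}
Imbens, G.~W. and J.~D. Angrist (1994). Identification and estimation of local average treatment effects. \textit{Econometrica} 62(2), 467--475.

\bibitem[Kitagawa(2015)]{kitagawa2015}
Kitagawa, T. (2015). A test for instrument validity. \textit{Econometrica} 83(5), 2043--2063.

\bibitem[Liao(2020)]{liao2020}
Liao, M. (2020). Extending economic models with testable assumptions: Theory and applications. arXiv:2002.10415. Another version, numbered differently, has ``Estimating'' as the first word of its title.

\bibitem[Mason and Polonik(2009)]{mason2009}
Mason, D.~M. and W. Polonik (2009). Asymptotic normality of plug-in level set estimates. \textit{Annals of Applied Probability} 19(3), 1108--1142.

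\bibitem[Noack(2021)]{noack2021}
Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. arXiv:2106.06421.

\bibitem[Rogers and Wagner(1978)]{rogers1978}
Rogers, W.~H. and T.~J. Wagner (1978). A finite sample distribution-free performance bound for local discrimination rules. \textit{Annals of Statistics} 6(3), 506--514.
\end{thebibliography}

\appendix
\section{Proofs in Section 2}
\subsection{Lemmas for Theorem \ref{thm:main}}
I use two classical inequalities. Let $S=\sum_iT_i$ be a finite sum of independent variables with $|T_i-ET_i|\le m$, and let $\sigma^2=Var(S)$. Bernstein's inequality \citep[Chapter 2]{boucheron2013} states that for $x>0$,
\begin{equation}\label{eq:bernstein}
\Pr(|S-ES|\ge x)\le2\exp\left(-\frac{x^2}{2\sigma^2+2mx/3}\right).
\end{equation}
If $\sigma>0$, the Berry--Esseen inequality \citep[Section XVI.5, Theorem 2]{feller1971} states that the distribution function of $(S-ES)/\sigma$ is uniformly within $6\sigma^{-3}\sum_iE|T_i-ET_i|^3\le6m/\sigma$ of the standard normal one. Hence for all real $x$ and all $\delta>0$,
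\begin{equation}\label{eq:BE}
\Pr(|S-x|\le\delta)\le(\delta+12m)/\sigma.
\end{equation}

In this subsection the assumptions of Theorem \ref{thm:main} hold and $n$ is large. I fix $d$, drop it from the notation, and write $b=b_n$ and $h=h_n$. Put
\[
s=n^{-2/5},\qquad \epsilon=s\log n,\qquad B=\{y\in I:0<f(y)\le2b\}.
\]
Thus $h^2\asymp s$, $1/(nh)\asymp s^2$ and $\epsilon=o(b)$.

\begin{lem}[Zeros Are Simple]\label{lem:zeros}
Either $f\equiv0$ on $I$, or $f$ has finitely many zeros in $I$, and at each of them $f'\ne0$ and $p=q>0$. In both cases $p\ge1/C$ on $B$, and for every interval $L$, of length $|L|$,
\begin{equation}\label{eq:thin}
\Pr(Y_1\in B,\ f(Y_1)\in L)\le C|L|.
\end{equation}
In particular, $\Pr(Y_1\in B)\le Cb$.
\end{lem}

\begin{proof}
If $f\equiv0$ on $I$, then $B$ is empty. Otherwise $\{y\in I:f(y)=f'(y)=0\}$ is a proper closed subset of $I$. Suppose it is non-empty. Since $I$ is connected, it contains a point $y_0$ outside its interior relative to $I$. For $r>0$ and $U=I\cap[y_0-r,y_0+r]$ we then have $t\equiv\max_U|f|>0$. For small $r$, Assumption \ref{as:margin} gives
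\[
\frac{t^2}{2}\le\int_U|ff'|\,dy\le Ct^2\max_U|f'|.
\]
This is impossible, because $\max_U|f'|\to0$ as $r\to0$.

So $f'\ne0$ at every zero in $I$. The zeros are therefore isolated, and finite in number. At a zero, $p=q$. If this common value were $0$, the non-negative functions $p$ and $q$ would both have a minimum there, which would force $f'=0$.

Now surround each zero by an open interval on which $|f'|\ge1/C$ and $p\ge1/C$. On the rest of $I$, $|f|$ is bounded away from zero, so these intervals cover $B$ for large $n$. Each of them meets $f^{-1}(L)$ in a set of length at most $C|L|$. The density of $Y_1$ is bounded on $I$, and (\ref{eq:thin}) follows.
\end{proof}

Let $\check f$ be the estimator $\hat f$ computed from observations $3,\dots,n$ only, including the frequencies of $Z_i$, with the same bandwidth $h$. It is independent of the first two observations.

\begin{lem}[Pointwise Bounds]\label{lem:pointwise}
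For a suitable constant $C_1$ and $\delta=C_1s^2$, the following hold:
\begin{enumerate}
\item $|\hat f-\check f|\le\delta$ everywhere, on an event $G$ with $\Pr(G^c)=o(1/n)$;
\item $\sup_{y\in I}\Pr(|\check f(y)-f(y)|>\epsilon)=o(1/n)$;
\item $\Pr(|\check f(y)-b|\le\delta)\le Cs$ for all $y\in B$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $N_z$ count the $i\ge3$ with $Z_i=z$, and let $G=\{N_z\ge n\rho_z/2\text{ for }z=0,1\}$. By (\ref{eq:bernstein}), $\Pr(G^c)=o(1/n)$. On $G$,
\[
\check f(y)=\sum_{i\ge3}T_i,\qquad T_i=\pm\frac{\ind(D_i=d)}{hN_{Z_i}}K\Big(\frac{Y_i-y}{h}\Big),\qquad |T_i|\le Cs^2,
\]
where the sign is positive when $Z_i=d$. Restoring the first two observations adds two terms of size $O(s^2)$ and multiplies each $T_i$ by $1+O(1/n)$. This proves statement 1.

Condition on any values of $Z_3,\dots,Z_n$ for which $G$ holds. The $T_i$ are then independent. By a change of variables and Taylor's formula, their sum has mean and variance
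\[
\int K(u)f(y+hu)\,du=f(y)+O(s),\qquad
\sigma^2=\left(\frac{p(y)}{hN_1}+\frac{q(y)}{hN_0}\right)\int K^2(u)\,du+O(1/n),
\]
uniformly over $y\in I$ and the conditioning values. So $\sigma\le Cs$ on $I$. Inequality (\ref{eq:bernstein}) with $x=\epsilon/2$ bounds the conditional probability in statement 2 by $2\exp(-(\log n)^2/C)=o(1/n)$. On $B$, Lemma \ref{lem:zeros} gives $\sigma\ge s/C$, and (\ref{eq:BE}) bounds the conditional probability in statement 3 by $Cs$. Averaging over the conditioning values and adding $\Pr(G^c)$ proves both statements.
\end{proof}

\begin{lem}[Estimating the Sets Is Negligible]\label{lem:oracle}
For $k=0,1$,
\begin{equation}\label{eq:remainder}
\frac1n\sum_{i=1}^n\hat W_iY_i^k\left[\ind(Y_i\in\Y^+)-\ind(Y_i\in\hat\Y)\right]=o_p(n^{-1/2}).
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1. Only the band $B$ contributes.} Since $Y_1$ is independent of $\check f$, statements 1 and 2 of Lemma \ref{lem:pointwise} give
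\[
\Pr\big(Y_1\in I,\ |\hat f(Y_1)-f(Y_1)|>\epsilon+\delta\big)=o(1/n).
\]
By symmetry and a union bound, with probability tending to one, $|\hat f(Y_i)-f(Y_i)|\le\epsilon+\delta<b$ for all $Y_i\in I$. On this event, a point $Y_i\in I$ lies in neither $\Y^+$ nor $\hat\Y$ if $f(Y_i)\le0$, and in both if $f(Y_i)>2b$. The two sets also agree outside $I$. So the bracket in (\ref{eq:remainder}) equals $\ind(Y_i\in B)e_i$, where $e_i=\ind(\hat f(Y_i)<b)$.

We have $\max_i|\hat W_i-W_i|=O_p(n^{-1/2})$ and $\Pr(Y_1\in B)\le Cb$. Replacing $\hat W_i$ by $W_i$ therefore changes the average by $O_p(bn^{-1/2})$. It remains to show that $nE[R^2]\to0$, where
\[
R=\frac1n\sum_{i=1}^n\xi_ie_i,\qquad \xi_i=W_iY_i^k\,\ind(Y_i\in B).
\]
The summands are exchangeable and $|\xi_i|\le C\ind(Y_i\in B)$, so
\begin{equation}\label{eq:second}
nE[R^2]\le Cb+n\,\big|E[\xi_1\xi_2e_1e_2]\big|.
\end{equation}

\textbf{Step 2. Delete two observations.} For $i=1,2$, let $\check e_i=\ind(\check f(Y_i)<b)$. Given observations $3,\dots,n$, the variables $\xi_1\check e_1$ and $\xi_2\check e_2$ are i.i.d. By (\ref{eq:weight}) and Assumption \ref{as:margin},
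\begin{equation}\label{eq:decoupled}
E[\xi_1\xi_2\check e_1\check e_2]=E\left[\left(\int_By^kf(y)\,\ind(\check f(y)<b)\,dy\right)^2\right]\le Cb^4.
\end{equation}

\textbf{Step 3. The deletion rarely matters.} On $G$, the bounded products $\xi_1\xi_2e_1e_2$ and $\xi_1\xi_2\check e_1\check e_2$ can differ only if $Y_1,Y_2\in B$ and $|\check f(Y_i)-b|\le\delta$ for $i=1$ or $i=2$. Fix $y\in B$. By Lemma \ref{lem:pointwise}, $\Pr(|\check f(y)-b|\le\delta)$ is always at most $Cs$, and it is uniformly $o(1/n)$ when $|f(y)-b|>2\epsilon$. By (\ref{eq:thin}), $\Pr(Y_1\in B,|f(Y_1)-b|\le2\epsilon)\le C\epsilon$. Since $Y_1$, $Y_2$ and $\check f$ are independent,
\begin{equation}\label{eq:flip}
\begin{split}
E\big|\xi_1\xi_2(e_1e_2-\check e_1\check e_2)\big|
&\le C\Pr(Y_2\in B)\Pr\big(Y_1\in B,\ |\check f(Y_1)-b|\le\delta\big)+C\Pr(G^c)\\
&\le Cbs\epsilon+o(1/n).
\end{split}
\end{equation}
Combining (\ref{eq:second})--(\ref{eq:flip}) and using $b=o(n^{-1/4})$,
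\[
nE[R^2]\le C\big(b+nb^4+b\,n^{1/5}\log n\big)+o(1)\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\tilde\pi$ be given by (\ref{eq:pihat}) with $\Y_d^+$ in place of $\hat\Y_d$. Removing zeros of $f_d$ from $\Y_d$ does not change the integrals in (\ref{eq:estimand}), so $\tilde\pi\to_p\pi$ by the law of large numbers. By Lemma \ref{lem:oracle}, $\hat\pi-\tilde\pi=o_p(n^{-1/2})$. Since $\lambda$ is continuously differentiable near $\pi$,
\[
\widehat{LATE}=\lambda(\tilde\pi)+o_p(n^{-1/2}).
\]
Let $\bar V=n^{-1}\sum_iV_i$, and define on $\mathbb R^{10}$
\[
\psi(x)=\frac1{\rho_0\rho_1}\big(x_1x_3-x_2x_4,\ \ x_2x_5-x_1x_6,\ \ x_1x_7-x_2x_8,\ \ x_2x_9-x_1x_{10}\big)'.
\]
Then $\psi(v)=\pi$. When $\hat\rho_0\hat\rho_1>0$, which has probability tending to one, $\psi(\bar V)=\tilde\pi\,\hat\rho_0\hat\rho_1/(\rho_0\rho_1)$. A common factor cancels in $\lambda$, so $\lambda(\tilde\pi)=\lambda(\psi(\bar V))$.

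The central limit theorem gives $\sqrt n(\bar V-v)\to_dN(0,\Sigma)$. The Jacobian of $\psi$ at $v$ is $\Gamma$, and the gradient of $\lambda$ at $\pi$ is $\Pi$. The delta method yields the stated limit.

Finally, if $f_d\not\equiv0$ on $I$, then $\Y_d\setminus\Y_d^+$ is finite by Lemma \ref{lem:zeros}. Replacing $\Y_d^+$ by $\Y_d$ then changes $V_i$ only on an event of probability zero.
\end{proof}

\end{document}
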